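\documentclass[a4paper,USenglish,cleveref]{lipics-v2021}
\usepackage{mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\Opt}{\operatorname{\text{\textsc{opt}}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\grid}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\hideLIPIcs
\nolinenumbers

\title{Deterministic $(1+\eps)$-Competitive Load Balancing on Uniform Machines Needs Exponential Amortized Migration}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponential Amortized Migration on Uniform Machines}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Online algorithms}
\keywords{load balancing, uniform machines, amortized migration, lower bounds}

\begin{document}
\maketitle

\begin{abstract}
In online load balancing with amortized migration factor $\mu$, jobs are assigned to machines as they arrive and may be reassigned later, provided that the total size of all reassignments never exceeds $\mu$ times the total size of the jobs seen so far.
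The objective is the maximum load.
For uniformly related machines, Maack achieved the competitive ratio $8/3+\eps$ with $\mu=\Oh(1/\eps)$ and raised the question of an approximation scheme.
We determine how much amortized migration a deterministic scheme needs, up to lower-order factors in the exponent.
Every deterministic $(1+\eps)$-competitive algorithm has $\mu\geq 2^{(1/\eps)^{1-o(1)}}$ as $\eps\to0$, although jobs never depart.
The exponential lower bound known so far concerns only non-amortized migration.
Conversely, we give a deterministic $(1+\eps)$-competitive algorithm, with no bound on its running time, that has $\mu\leq 2^{\Oh((1/\eps)\log^2(1/\eps))}$.
Thus, with arbitrarily many machines and unrestricted computation, the best deterministic ratio for amortized migration factor $\mu$ is $1+(\log\mu)^{-1\pm o(1)}$ as $\mu\to\infty$.
\end{abstract}

\section{Introduction}

We study online load balancing on uniformly related machines with bounded migration, called USM in \cite{Maack}.
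Machines with speeds $s_1\geq\dots\geq s_m$ are given, and jobs are revealed one at a time.
Job $j$ has size $p_j$, and no job ever leaves.
The \emph{work} of a machine is the total size of its jobs, and its \emph{load} is its work divided by its speed.
After each arrival, an algorithm has to present an assignment of all jobs revealed so far.
It is $r$-competitive if the maximum load is always at most $r\Opt$, where $\Opt$ is the offline optimum for these jobs.
Moving an already assigned job $j$ to another machine costs $p_j$.
The algorithm has \emph{amortized migration factor} $\mu$ if its total cost never exceeds $\mu$ times the total size of the revealed jobs.
In the stricter \emph{non-amortized} model, the cost incurred at the arrival of $j$ has to be at most $\mu p_j$.
The guarantees must hold for every number of machines and all speeds.

\subparagraph{Literature Review.}
Without migration, the doubling algorithm of Aspnes et al.\ \cite{Aspnes} is $8$-competitive.
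This was improved to about $5.828$ by Berman et al.\ \cite{Berman} and recently to about $4.857$ by Chen and Xiao \cite{ChenXiao}, who also proved a lower bound of $e$.
Maack \cite{Maack} combined doubling with migration and obtained the ratios $8/3+\eps$ (amortized) and $4+\eps$ (non-amortized), both with migration factor $\Oh(1/\eps)$.
He proposed an approximation scheme with constant migration as a goal for further work.
Earlier, Westbrook \cite{Westbrook} had obtained the ratio $8+\eps$ with amortized migration when jobs may also depart.

On identical machines, Sanders et al.\ \cite{SSS} achieve the ratio $1+\eps$ with non-amortized migration factor $2^{\Oh((1/\eps)\log^2(1/\eps))}$.
Skutella and Verschae \cite{SV} obtain the same bound, amortized, in the presence of departures.
The work closest to ours is due to Deppert et al.\ \cite{Deppert}, who showed that the non-amortized factor has to be $2^{\Omega(1/\eps)}$, already on identical machines.
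In their instance, one arrival forces a rearrangement of the whole schedule.
A single rearrangement costs at most the total size of the jobs, so their argument yields no amortized bound above $1$.
We are not aware of an earlier superpolynomial lower bound on amortized migration for load balancing without departures on identical or uniform machines.

\subparagraph{Results.}
Our main result is that a deterministic $(1+\eps)$-competitive algorithm for USM needs amortized migration factor $2^{(1/\eps)^{1-o(1)}}$ (\cref{thm:lower}).
That is, an \emph{average} unit of work has to be moved exponentially often.
In particular, the ratio $8/3+\eps$ of \cite{Maack} cannot be lowered to $1+\eps$ by a deterministic algorithm whose amortized migration remains polynomial in $1/\eps$.
The proof only uses that the algorithm keeps the loads at most $1+\eps$ as long as $\Opt\leq1$.
The obstacle therefore persists within a single phase of any guess-and-double approach.
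Our instances have doubly exponentially many machines, and the adversary is adaptive.

We also show that the exponent is essentially right.
If running time is disregarded, there is a deterministic $(1+\eps)$-competitive algorithm with amortized migration factor $2^{\Oh((1/\eps)\log^2(1/\eps))}$ (\cref{thm:upper}).

\section{Lower Bound Framework}

In this section, we build a system of linear inequalities that will later be turned into a scheduling instance.
We fix an integer $d\geq1$ and let $D$ be a sufficiently large integer.
Throughout the proof of the lower bound, hidden constants may depend on $d$ but on nothing else.
We set
\[Q=2^D,\qquad \lambda=Q^4,\qquad L=Q^2+2 .\]

\subparagraph{Ideas and Notation.}
The machines will form blocks $0,\dots,L$.
From one block to the next, speeds drop by a constant factor, while the number of machines grows by a factor exponential in $D$.
Hence nearly all work lies in block $L$.
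The schedule of block $0$ selects a point $(a,b)\in[Q]^2$.
The numbers $a$, $b$, and $a^2+b^2$ are handed from block to block, and the schedule of block $L$ has to reflect $a$ and $b$.
The points $(a,b,a^2+b^2)$ are in convex position, so each of them can be excluded by a linear inequality that all others satisfy.
Every point has its own block, in which a batch of arrivals switches on this inequality.
The adversary always excludes the currently selected point.
This can be done $Q^2-1$ times, and each time roughly a $1/Q$ fraction of all work has to move.
Squaring was used in a similar way by Kortenkamp et al.\ \cite{Kortenkamp} to obtain $0/1$-polytopes whose projections have many vertices.

There are two difficulties.
First, jobs from late blocks fit into the spare room of the fast machines, so the inequalities can be enforced only approximately.
Second, a block has to be encoded by job sizes of precision $D^{-1-o(1)}$.

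Our systems have integer variables $v$ with bounds $0\leq v\leq M_v$.
A \emph{row} is an inequality $\pm v_1\pm\dots\pm v_r\geq\beta$ with $r\leq4$ and integral $\beta$, in which a variable may be repeated.
An equation counts as two rows.
A row has \emph{error} at most $e$ if it holds with $\beta-e$ in place of $\beta$.

Multiplication by an integer $\alpha\geq2$ with binary digits $1=\alpha_1,\alpha_2,\dots,\alpha_r$ is expressed by Horner's rule.
We let $w_1$ be $v$, introduce new variables with equations $w_i=w_{i-1}+w_{i-1}+\alpha_iv$, and write $[\alpha v]$ for $w_r$.
If these rows have error at most $e$, then induction gives
\begin{equation}\label{eq:mult}
|[\alpha v]-\alpha v|\leq(2^{r-1}-1)e\leq\alpha e .
\end{equation}

\subparagraph{The System.}
By fast multiplication \cite{SchStr}, there is a Boolean circuit of fan-in two and size $D^{1+o(1)}$ that reads $2D$ bits as a point $(a,b)\in[Q]^2$ and outputs the binary digits of $a$, $b$, and $a^2+b^2$.
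Block $0$ has a variable with bound $1$ for each wire.
Each gate is described by clauses with at most three literals, and each clause is a row.
Horner's rule combines the output digits into variables $X_0,Y_0,Z_0$.

Block $k\in[L]$ has variables $X'_k,Y'_k,Z'_k$ and the six \emph{link rows}
\[X'_k=X_{k-1},\qquad Y'_k=Y_{k-1},\qquad Z'_k=Z_{k-1}.\]
All other rows are \emph{internal}, i.e., they involve variables of only one block.
Block $k$ computes $X_k=[\lambda X'_k]$, $Y_k=[\lambda Y'_k]$, and $Z_k=[\lambda Z'_k]$.
In block $L$, we omit everything concerning $Z$.

Enumerate $[Q]^2$ as $(a_k,b_k)$ with $2\leq k\leq L-1$.
For these $k$, block $k$ additionally has a variable $t_k$ with bound $\lambda^{k-2}$, the \emph{trigger row} $t_k\geq\lambda^{k-2}$, and the row
\begin{equation}\label{eq:test}
Z_k-[2a_kX_k]-[2b_kY_k]-[\lambda^2t_k]\geq-\lambda^k(a_k^2+b_k^2).
\end{equation}
The bounds not yet specified are $2Q^2\lambda^k$ in block $k<L$ and $Q\lambda^L$ in block $L$.
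In each block, the number of variables plus the number of terms in rows is at most some $n=D^{1+o(1)}$.

\subparagraph{First Results.}
Each trigger excludes exactly one point, even in the presence of errors.

\begin{lemma}\label{lem:system}
Let $P\leq D^{\Oh(1)}$ and let $D$ be sufficiently large.
\begin{enumerate}
\item For each trigger row, some assignment of the variables satisfies all other rows.
\item Consider an assignment that satisfies the rows of block $0$ and has error at most $P\lambda^{k-2}$ in the non-trigger rows of each block $k\geq1$.
Then $(X_0,Y_0)\in[Q]^2$, and $\lambda^{-L}(X_L,Y_L)$ differs from this point by at most $1/4$ in each coordinate.
\item If, in addition, all rows of a block $k\in\{2,\dots,L-1\}$, including its trigger, have error at most $P\lambda^{k-3}$, then $(X_0,Y_0)\neq(a_k,b_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the trigger of block $j$, give the circuit the input $(a_j,b_j)$.
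Set $t_j=0$ and $t_k=\lambda^{k-2}$ for $k\neq j$.
The equations determine the other variables, and all bounds are respected.
Row \eqref{eq:test} becomes $\lambda^k((a_j-a_k)^2+(b_j-b_k)^2)\geq\lambda^2t_k$, which holds for every $k$.

In the second statement, block $0$ is exact, so $(X_0,Y_0)\in[Q]^2$ and $Z_0=X_0^2+Y_0^2$.
The link rows and \eqref{eq:mult} give $|X_k-\lambda X_{k-1}|\leq2P\lambda^{k-1}$.
Therefore
\[|\lambda^{-k}X_k-X_0|\leq 2PL/\lambda=\Oh(P/Q^2)\]
for all $k$.
The same holds for $Y$, and for $Z$ if $k<L$.

For the third statement, suppose that $(X_0,Y_0)=(a_k,b_k)$.
The trigger and \eqref{eq:mult} give $\lambda^{-k}[\lambda^2t_k]\geq1-2P/\lambda$.
Using the estimate above, \eqref{eq:mult}, and $a_k,b_k\leq Q$, we see that the left side of \eqref{eq:test} divided by $\lambda^k$ is at most $-(a_k^2+b_k^2)-1+\Oh(P/Q)$.
So this row is violated by more than $\lambda^k/2$, a contradiction.
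\end{proof}

Next, we prepare the system for an encoding of low precision.
Chen et al.\ \cite{CJZ} encoded sparse formulas by job sizes of nearly linear precision in order to bound the running time of approximation schemes.
We give a self-contained encoding suited to our error analysis.

Let $B=\lceil n^{1/d}\rceil$, and order the \emph{addresses} $[B]^d$ so that consecutive ones differ in one coordinate.
We modify each block as follows.
Here, an \emph{occurrence} is a term of an internal row other than the trigger.
\begin{enumerate}
\item List the variables, each followed by one new copy for each of its occurrences.
Give the entries of this list consecutive addresses.
Join consecutive entries that stem from the same variable by an equation.
\item List the occurrences row by row, and give them consecutive \emph{target} addresses.
Extend the map from the addresses of their copies to their targets to a permutation of $[B]^d$.
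\item Every permutation of $[B]^d$ is a composition of $2d-1$ permutations that each change only one coordinate; this is the rearrangeability of Bene\v{s} networks \cite{Benes}.
For each occurrence, place a further copy at each of the $2d-1$ addresses on its route, joined to the preceding copy by an equation.
Replace the occurrence by its last copy.
\end{enumerate}
Copies inherit the bound of their original.
Solutions of the old system extend to the new one.
Conversely, if the non-trigger internal rows of a block have error at most $e$ in the new system, then they have error $\Oh(ne)$ in the old one.
Link rows and triggers are unchanged.

From now on, we work with the new system.
No variable appears twice in a row, and each variable appears at most three times with each sign.
We refer to variables and rows collectively as \emph{families}.
For a variable $v$ and a sign $\sigma$, let $\mathcal F(v,\sigma)$ consist of $v$ and the internal rows in which $v$ has sign $\sigma$.
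The last coordinate in the following proof is borrowed from Behrend's construction of progression-free sets \cite{Behrend}.

\begin{lemma}\label{lem:code}
For some $G=\Oh(B^{d+32})$, the variables and internal rows of each block can be given codes in $[G]$ with the following property.
If a multiset of these families has the same cardinality and the same sum of codes as a set $\mathcal F(v,\sigma)$ of the block, then it equals that set.
\end{lemma}
\begin{proof}
Let $\pi(v)$ be the address of $v$, and let $I(v)=\emptyset$.
For an internal row $F$, let $\pi(F)$ be the address of one of its variables.
Let $I(F)$ be the set of coordinates in which the addresses of its variables do not all agree.
By construction, $|I(F)|\leq3$, and each address is used by $\Oh(1)$ families.
The \emph{color} of a family $F$ consists of $I(F)$, the entries of $\pi(F)$ on $I(F)$, and a serial number that distinguishes families with the same address.
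We identify colors with positive integers $\chi(F)=\Oh(B^3)$.
We obtain $\code(F)$ by reading
\[\bigl(\chi(F),\chi(F)^2,\chi(F)^3,\chi(F)^4,\ \pi(F),\ \|\pi(F)\|_2^2\bigr)\]
as a mixed-radix number, where each radix is one more than four times the largest possible entry.
Codes are then $\Oh(B^{30+d+2})$, and adding up to four of them produces no carry.

Let $\mathcal F(v,\sigma)=\{F_1,\dots,F_r\}$, so $r\leq4$, and let $F'_1,\dots,F'_r$ have the same sum of codes.
The first four power sums of the colors agree.
By Newton's identities, we may reorder so that $\chi(F'_i)=\chi(F_i)$ for all $i$.
Now $\pi(F_i)$ agrees with $\pi(F'_i)$ on $I(F_i)$ and with $\pi(v)$ elsewhere.
Hence
\[\|\pi(F'_i)-\pi(v)\|_2^2\geq\|\pi(F_i)-\pi(v)\|_2^2,\]
with equality only if $\pi(F'_i)=\pi(F_i)$.
Summed over $i$, the two sides are equal, because the sums of the addresses and of their squared norms agree.
So $F'_i$ and $F_i$ have the same address and color, and they coincide.
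\end{proof}

\section{Results}

We first derive the lower bound from the framework.
The algorithm in the second subsection can be read independently.

\subsection{The Lower Bound}

A job size will consist of three parts.
The first controls how many jobs a machine takes, the second controls their families, and the third carries the values of the variables.
Sizes with three such digits, together with geometrically growing multiplicities, also appear in \cite{Deppert}.

\subparagraph{The Instance.}
The variables and internal rows of block $k$ have \emph{level} $7k$.
The link rows of block $k$ have code $0$ and pairwise distinct levels in $\{7k-6,\dots,7k-1\}$.
We write $\ell(F)$ for the level of $F$ and set
\[\theta=8^{-29}/G,\qquad \eta=8^{-8}\theta,\qquad \eps_0=8^{-14}\eta .\]
A \emph{light} job of family $F$ has size $8^{-\ell(F)}(1+\theta\code(F))$.
A \emph{heavy} job is larger by $\eta8^{-\ell(F)}$ if $F$ is a row, and by $\eta8^{7-\ell(F)}$ if $F$ is a variable.

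For each variable $v$ of block $k$ and each sign $\sigma$, block $k$ has $M_v$ machines of type $(v,\sigma)$.
Such a machine has one \emph{slot} for $v$ and one for each row, internal or not, in which $v$ has sign $\sigma$.
Its speed is the size of a heavy job of $v$ plus the sizes of one light job from each of these rows.
Slots serve only the analysis and do not restrict the algorithm.

A variable $v$ has $M_v$ light and $M_v$ heavy jobs.
For a row $F$, rewrite each negative term using $M_v-v$.
The row then states that a sum of \emph{literals}, each of the form $v$ or $M_v-v$, is at least some integer $h_F$.
If $h_F<0$, we replace it by $0$.
Every row is satisfiable by \cref{lem:system}, so $h_F$ is at most the number $n_F$ of slots for $F$.
The row has $h_F$ heavy and $n_F-h_F$ light jobs.
Thus every family has as many jobs as slots.
The trigger of block $k$ has $\lambda^{k-2}$ jobs.

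Consider a machine $i$ of block $k$, and let $u=8^{-7k}$.
It has at most four slots, with levels between $7k-6$ and $7k+6$.
Hence $s_i\leq8^7u$ and $\eps_0s_i\leq8^{-7}\eta u$.
With sums ranging over its slots, we get
\begin{equation}\label{eq:cap}
(1+\eps_0)s_i<\sum_F8^{-\ell(F)}+\theta u\Bigl(1+\sum_F\code(F)\Bigr)\leq\sum_F8^{-\ell(F)}+5\cdot8^{-29}u .
\end{equation}

\begin{lemma}\label{lem:opt}
If all jobs of at least one trigger are withheld, then $\Opt\leq1$.
\end{lemma}
\begin{proof}
Take an assignment of the variables that satisfies all other rows.
If $v$ has value $x$, put its light jobs on $x$ machines of type $(v,+)$ and on $M_v-x$ machines of type $(v,-)$.
Put one heavy job of $v$ on each remaining machine of these types.
A satisfied row $F$ now has at least $h_F$ slots on machines with a light variable job.
Put its heavy jobs in such slots, and its light jobs in its other slots.
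All loads are at most $1$, since $3\eta8^6u\leq\eta8^7u$.
\end{proof}

For the converse, suppose that all non-trigger jobs have been released, together with all jobs of some triggers, which we call \emph{active}, and no other jobs.
Given a schedule, we let the value of a variable $v$ be the number of light jobs of $v$ on machines of type $(v,+)$.
This is an integer between $0$ and $M_v$.

\begin{lemma}\label{lem:sound}
If all loads are at most $1+\eps_0$, then these values satisfy the rows of block $0$, and the non-trigger rows of block $k\geq1$ have error $\Oh(G\lambda^{k-2})$.
If the trigger of block $k$ is active, then all rows of block $k$ have error $\Oh(G\lambda^{k-3})$.
\end{lemma}
\begin{proof}
Fix $k$.
Call a job \emph{relevant} if its level is at most $7k+6$.
Call a machine \emph{early} if its block is at most $k-4$, and \emph{late} otherwise.
A machine of block $j$ holds $\Oh(8^{7(k-j)})$ relevant jobs, which is $\Oh(1)$ for late machines.

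Let $E_k$ be the number of relevant jobs that are withheld or lie on early machines.
Block $j$ has $\Oh(nQ^2\lambda^j)\leq\lambda^{j+1}$ machines, so early machines hold $\Oh(\lambda^{k-3})$ relevant jobs in total.
The triggers of the blocks before $k$ also have $\Oh(\lambda^{k-3})$ jobs in total.
Therefore
\begin{equation}\label{eq:E}
E_0=0,\qquad E_k=\Oh(\lambda^{k-2}),\qquad E_k=\Oh(\lambda^{k-3})\text{ if the trigger of block $k$ is active.}
\end{equation}

\proofsubparagraph{Levels.}
Call a late machine \emph{$\ell$-correct} if, for each level up to $\ell$, it holds as many jobs of that level as it has slots of that level.
Let $\ell\leq7k+6$.
An $(\ell-1)$-correct machine cannot hold more jobs of level $\ell$ than it has slots of level $\ell$.
Indeed, an additional job has size at least $8^{-\ell}$.
On the right side of \eqref{eq:cap}, the slots of levels above $\ell$ contribute at most $8^{-\ell}/2$, and the last term is at most $5\cdot8^{-7k-8}<8^{-\ell}/2$.
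Late machines have no slots of level below $7k-27$, so by induction they are all $(7k-28)$-correct.

Let $f_\ell$ be the number of late machines that are not $\ell$-correct.
Counting withheld jobs, there are as many jobs of level $\ell$ as slots of level $\ell$.
All but $E_k+\Oh(f_{\ell-1})$ of these jobs lie on $(\ell-1)$-correct machines, and none of these machines has too many.
So at most $E_k+\Oh(f_{\ell-1})$ of them have too few, and $f_\ell=\Oh(E_k+f_{\ell-1})$.
Applying this $34$ times yields $f_{7k+6}=\Oh(E_k)$.
From now on, \emph{correct} means $(7k+6)$-correct.

\proofsubparagraph{Families.}
On a correct machine of block $k$, the code sum of the jobs of level $7k$ is at most the code sum of the slots, by the first inequality in \eqref{eq:cap}.
All slots of level $7k$ belong to block $k$.
Hence all but $\Oh(E_k)$ jobs of this level lie on correct machines of block $k$.
The jobs and the slots of level $7k$ have the same total code.
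So the shortfalls of the code sums on the correct machines of block $k$ add up to $\Oh(GE_k)$.

\Cref{lem:code} applies to every such machine without shortfall, and link rows are identified by their levels.
Thus all but $\Oh(GE_k)$ machines of block $k$ are \emph{regular}: their relevant jobs are exactly one job from the family of each slot.

\proofsubparagraph{Rows.}
A regular machine that has a heavy job in a row slot has a light job in its variable slot.
Otherwise, its work would be at least $s_i+8^{-6}\eta u>(1+\eps_0)s_i$.
Now let $F$ be a row of block $k$ whose jobs have been released.
Its slots lie in blocks $k-1$ and $k$.
Applying the preceding steps to both blocks, we find that all but $\Oh(G(E_{k-1}+E_k))$ of its jobs occupy slots of regular machines, where $E_{-1}=0$.
If $v$ has value $x$, then at most $x$ machines of type $(v,+)$ and at most $M_v-x$ machines of type $(v,-)$ hold a light job of $v$.
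So the literals of $F$ add up to at least $h_F-\Oh(G(E_{k-1}+E_k))$.
The claim follows from \eqref{eq:E}.
\end{proof}

\subparagraph{The Adversary.}
Consider a deterministic $(1+\eps_0)$-competitive algorithm.
We first release all non-trigger jobs and then activate $Q^2-1$ triggers, one per round.
By \cref{lem:opt}, the loads never exceed $1+\eps_0$.
By \cref{lem:sound}, before and after each round, the values of the original variables meet the assumptions of \cref{lem:system} with $P=\Oh(nG)\leq D^{\Oh(1)}$.
So $(X_0,Y_0)$ is a point of $[Q]^2$ whose trigger is not active.
In each round, we activate this trigger.

The point is then different after the round.
By \cref{lem:system}, the value of $X_L$ or $Y_L$ has changed by at least $\lambda^L/2$.
At least that many jobs of size at least $8^{-7L}$ must have been migrated.
The total cost is therefore at least $(Q^2-1)\lambda^L8^{-7L}/2$.
On the other hand, since $\Opt\leq1$, the total size of the released jobs is at most the sum of the speeds, which is
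\[\Oh(n)\Bigl(Q\lambda^L8^{-7L}+\sum_{k<L}Q^2\lambda^k8^{-7k}\Bigr)=\Oh\bigl(nQ\lambda^L8^{-7L}\bigr).\]
The amortized migration factor is thus $\Omega(Q/n)$, which exceeds $2^{D/2}$ for large $D$.

Finally, $1/\eps_0=\Oh(G)\leq D^{1+32/d+o(1)}$.
Given $\delta\in(0,1)$, choose $d$ with $(1-\delta/2)(1+32/d)<1$, and set $D=\lceil(1/\eps)^{1-\delta/2}\rceil$.
For small $\eps$, we then have $\eps\leq\eps_0$ and $D/2\geq(1/\eps)^{1-\delta}$.
This proves our main result:

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ and all sufficiently small $\eps>0$, every deterministic $(1+\eps)$-competitive algorithm for USM has amortized migration factor at least $2^{(1/\eps)^{1-\delta}}$.
This holds even if $\Opt\leq1$ is promised and the algorithm only has to keep all loads at most $1+\eps$.
\end{theorem}

\subsection{A Nearly Matching Algorithm}

For a fixed guess of the optimum, arrivals only shrink the set of feasible solutions.
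We will follow a central point of a convex relaxation of this set and round it.
Splitting the machines at gaps in the speeds, and treating integrality exactly only on the fastest machines, are ideas familiar from offline schemes \cite{EL,Jansen}.

Let $\eps$ be a sufficiently small power of two.
It suffices to achieve the ratio $1+\Oh(\eps)$.
We set
\[\kappa=\eps^3/4,\qquad \tau=\eps^{-1}\log(1/\eps),\qquad \grid=\{2^a(1+b\eps): a,b\in\mathbb Z,\ 0\leq b<1/\eps\}.\]
Each interval $(\kappa c,c]$ contains $\Oh(\tau)$ points of $\grid$.
A quantity is called \emph{moderate} if it is at most $(1/\eps)^{\Oh(\tau)}$.
Our goal is a moderate migration factor.

\subparagraph{Fixing the Guess.}
It is enough to solve the following packing problem.
Capacities $c_1\geq\dots\geq c_m$ are given, and the revealed jobs are promised to fit into them.
We have to keep the work of each machine $i$ at most $(1+\Oh(\eps))c_i$, with a moderate amortized migration factor.

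To see this, let $T$ be the smallest point of $\grid$ that is at least the current optimum.
A job belongs to \emph{generation} $a$ if $\Opt\in(2^{a-1},2^a]$ right after its arrival.
Once $2^a\leq\eps T$, generation $a$ is complete.
We then assign it according to an optimal schedule for this generation alone and never move it again.
Such generations add at most $2\eps T$ to each load.
All other jobs are handled by the packing algorithm with $c_i=Ts_i$, which we restart whenever $T$ changes.
Each job takes part in $\Oh(\tau)$ runs, so the migration factor remains moderate.

In the packing problem, we scale so that $c_1=1$.
We then round sizes down and capacities up to $\grid$, which loses a factor $1+\Oh(\eps)$.
A size $p$ is \emph{small} for machine $i$ if $p\leq\kappa c_i$.

\subparagraph{Segments.}
\emph{Layer} $k\geq1$ consists of the machines with capacities, and the jobs with sizes, in $(\kappa^k,\kappa^{k-1}]$.
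Let $A_k$ be its total capacity.
We scan the layers in order and group them into \emph{segments}.
A segment that starts with layer $a$ ends with the first layer $k\geq\max\{a,4\}$ that satisfies
\begin{equation}\label{eq:cut}
A_k\leq\eps(A_a+\dots+A_{k-2}).
\end{equation}
The machines of this last layer are discarded.
The jobs of a segment are then small for all remaining machines of earlier segments, and too large for the machines of later segments.
We renumber the remaining machines and write $S_i=c_1+\dots+c_i$.
Let $S(p)$ be the total capacity of the remaining machines for which $p$ is small.

\subparagraph{Fixed and Loose Jobs.}
We will \emph{fix} some jobs on machines for which they are not small, without exceeding any capacity.
All other jobs are \emph{loose}.
Let $U(p)$ be the total size of the loose jobs of size at least $p$, plus the total size of the jobs fixed on machines for which $p$ is small.
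A \emph{change} of a job is its arrival, a switch between loose and fixed, or a move as a fixed job.
The next lemma takes care of the loose jobs.

\begin{lemma}\label{lem:loose}
Suppose that the fixed jobs are maintained so that, after each arrival, $U(p)\leq(1+\Oh(\eps))S(p)$ for all $p\in\grid\cap(0,1]$.
Then the loose jobs can be maintained so that every machine $i$ has work at most $(1+\Oh(\eps))c_i$.
The total migration cost is $\Oh(1/\kappa)$ times the total size of all changes.
\end{lemma}
\begin{proof}
Loose jobs are placed only on machines for which they are small.
Let $h_i$ be the work of machine $i$ divided by $c_i$, and let $i(j)$ be the machine of job $j$.
We use the non-negative potential
\[\Phi=\sum_i\frac{c_ih_i^2}{2}+\eps\sum_{j\text{ loose}}p_j\Bigl(1-\frac{S_{i(j)}}{S(p_j)}\Bigr).\]
To \emph{balance} means to move loose jobs $j$, one at a time, as long as a move lowers $\Phi$ by at least $\kappa p_j$.
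Moving a job of size $p$ from $i$ to $i'$ adds at most $p(h_{i'}-h_i+\kappa-\eps(S_{i'}-S_i)/S(p))$ to $\Phi$.
After balancing, whenever $i$ holds a loose job of size $p$ that is small for $i'$, we therefore have
\begin{equation}\label{eq:local}
h_{i'}\geq h_i+\eps(S_{i'}-S_i)/S(p)-2\kappa .
\end{equation}

Let $H=\max_ih_i$.
If $H>1$, a machine attaining $H$ holds a loose job, say of size $p$.
Consider the machines $i$ with $x_i:=S_i/S(p)\in[\eps,1]$.
Their total capacity is at least $(1-\eps)S(p)$, and \eqref{eq:local} gives $h_i\geq H-\eps(1-x_i)-2\kappa\geq H-2\eps$ for each of them.
Suppose that one of them holds a loose job of size $q$.
Applying \eqref{eq:local} to the last machine for which $q$ is small yields
\[H\geq h_i+\eps(1-S_i/S(q))-2\kappa\geq H+\eps x_i(1-S(p)/S(q))-4\kappa .\]
Since $x_i\geq\eps$ and $4\kappa=\eps^3$, it follows that $S(q)\leq S(p)/(1-\eps)$.
Let $p'$ be the minimum of $p$ and all such sizes $q$.
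All work on the considered machines is counted in $U(p')$, so
\[(H-2\eps)(1-\eps)S(p)\leq U(p')\leq(1+\Oh(\eps))S(p).\]
Thus $H\leq1+\Oh(\eps)$.
This argument also applies if only some of the loose jobs have been placed.

To process the changes caused by an arrival, first remove the affected jobs, which does not raise $\Phi$.
Then insert the fixed ones and balance.
Finally, insert the loose ones on machine $1$, one at a time, and balance after each.
They are small for machine $1$, because $U(p_j)>0$ implies $S(p_j)>0$.
We have $h_i=\Oh(1)$ at every insertion, so inserting $j$ raises $\Phi$ by $\Oh(p_j)$.
This bounds the cost of balancing as claimed.
\end{proof}

\subparagraph{A Convex Relaxation.}
We choose the fixed jobs separately for each segment.
Consider a segment starting with layer $a$.
While it has no jobs, we fix nothing and set $W=0$.
Otherwise, let $W$ be the total size of its revealed jobs, rounded up to a power of two.
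We restart the segment whenever $W$ changes.
A restart causes changes of total size at most $W$.
So it suffices to bound the changes for one value of $W$ by a moderate multiple of $W$.

Let $k^*$ be the first layer of the segment with $A_a+\dots+A_{k^*}\geq W/\eps$, or its last layer if there is none.
We fix jobs only in layers up to $k^*+1$.
A \emph{configuration} $C$ consists of the capacity $c(C)$ of a remaining machine in these layers and a nonempty multiset of sizes from $\grid\cap(\kappa c(C),c(C)]$ with sum $|C|\leq c(C)$.
Let $C_q$ be the multiplicity of size $q$ in $C$.
Each layer has a moderate number of configurations.

Let $m_c$ be the number of machines of capacity $c$.
At time $t$, let $n_q(t)$ be the number of jobs of size $q$, and let $V_t$ be the total size of the jobs of earlier segments.
We define $K_t$ as the set of real vectors $x\geq0$ such that $\sum_C|C|x_C\leq W$, $\sum_{C:c(C)=c}x_C\leq m_c$ for all $c$, and
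\begin{equation}\label{eq:lp}
V_t+\sum_{q\geq p}q\cdot\max\Bigl\{0,\,n_q(t)-\sum_CC_qx_C\Bigr\}+\sum_{C:\,\kappa c(C)\geq p}|C|x_C\leq(1+2\eps)S(p)
\end{equation}
for all $p$.
Here $p$ and $q$ range over the points of $\grid$ in the size range of the segment.
The sets $K_t$ are compact and convex, and they shrink over time.

An integral $z\geq0$ that respects the numbers $m_c$ tells us how to fix jobs.
We give configuration $C$ to $z_C$ machines and fill the places for each size as far as possible.
Every job of an earlier segment is counted in $U(p)$, whether it is fixed or not.
So $U(p)$ is at most the left side of \eqref{eq:lp} at $z$, with equality if all places are filled.
Passing from $z$ to $z'$ causes changes of total size $\Oh(\|z-z'\|)$, where $\|x\|=\sum_Cc(C)|x_C|$.

Each $K_t$ contains an integral point.
Indeed, take a feasible packing on the original machines, and fix the jobs that lie on a remaining machine for which they are not small.
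The jobs on remaining machines contribute at most $S(p)$ to $U(p)$.
If a discarded layer $k$ holds a job of size at least $p$, then $p$ is small for all layers up to $k-2$.
By \eqref{eq:cut}, the discarded layers therefore contribute at most $\eps S(p)$.
In particular, segments without jobs need no attention.
Now make the jobs in the layers beyond $k^*+1$ of our segment loose.
This affects only sizes $p$ that are small for all layers up to $k^*$, and it adds at most $W\leq\eps S(p)$.

To move within the sets $K_t$, we use a rescaled version of the Steiner point argument of Bubeck et al.\ \cite{Bubeck}.

\begin{lemma}\label{lem:steiner}
Given a shrinking sequence of nonempty compact convex sets $K'_t\subseteq K_t$, one can choose points $x^t\in K'_t$ online so that $\sum_t\|x^{t+1}-x^t\|$ is at most a moderate multiple of $W$.
\end{lemma}
\begin{proof}
For a configuration $C$ of layer $k$, we have $0\leq c(C)x_C\leq r_C:=\min\{A_a+\dots+A_k,\,W/\kappa\}$.
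Inequality \eqref{eq:cut} fails in every remaining layer $k\geq4$, and $A_a+\dots+A_{k^*-1}<W/\eps$.
Hence $r_C=\Oh((1+\eps)^{-(k^*-k)/2}W/\kappa)$.
Summing a geometric series shows that $(\sum_C\sqrt{r_C})^2$ is at most a moderate multiple of $W$.

Use the coordinates $y_C=c(C)x_C/\sqrt{r_C}\in[0,\sqrt{r_C}]$.
Let $\phi_t(g)=\max_{y\in K'_t}\langle g,y\rangle$, and let $g$ be a standard Gaussian vector.
We choose $y^t=\E[\nabla\phi_t(g)]=\E[g\,\phi_t(g)]$, where the equality is integration by parts.
The gradient exists almost everywhere and lies in $K'_t$, so $y^t\in K'_t$.
The values $\phi_t(g)$ are non-increasing in $t$ and drop by at most $\sum_{C'}|g_{C'}|\sqrt{r_{C'}}$ in total.
Therefore
\[\sum_t|y^{t+1}_C-y^t_C|\leq\E\Bigl[|g_C|\sum_{C'}|g_{C'}|\sqrt{r_{C'}}\Bigr]\leq\sum_{C'}\sqrt{r_{C'}} .\]
Multiplying by $\sqrt{r_C}$ and summing over $C$ proves the claim.
\end{proof}

\subparagraph{Rounding.}
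We need two known results on integer programs.
\begin{itemize}
\item \emph{Proximity} \cite{Cook}.
Let $A$ be an integer matrix with $N$ columns whose subdeterminants are at most $\Delta$ in absolute value.
If $Ax\leq b$ has an integral solution, then every real solution has an integral one within $\ell_\infty$-distance $N\Delta$.
\item \emph{Sparsity} \cite{ES}.
A non-negative integer combination of vectors in $\mathbb Z^N$ with entries at most $M$ in absolute value can be written as such a combination of at most $2N\log_2(4NM)$ of them.
\end{itemize}
Sensitivity results from \cite{Cook} were already used to bound migration in \cite{SSS}.
The last case below combines the parity idea behind Doignon's theorem \cite{Doignon} with the use of centerpoints as in \cite{BO}.

\begin{lemma}\label{lem:round}
While $W$ stays the same, the fixed jobs of a segment can be maintained so that $U(p)\leq(1+\Oh(\eps))S(p)$ for all its sizes $p$, and the changes have total size at most a moderate multiple of $W$.
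\end{lemma}
\begin{proof}
We follow a point $x$ given by \cref{lem:steiner} and maintain an integral vector $z$.
Except in the last case below, we take $K'_t=K_t$.
Changing $x_C$ by one alters the left side of \eqref{eq:lp} by at most $2c(C)$, and only for $p\leq c(C)$.

\proofsubparagraph{Slow Machines.}
The variables belonging to one capacity $c\leq\kappa^2$ can be rounded on their own.
By Carath\'eodory's theorem, their fractional part $f$ can be replaced by a vector $f'\geq0$ with $\Oh(\tau)$ nonzero entries, preserving $\sum_Cf_C$ and all sums $\sum_CC_qf_C$.
This replacement affects no constraint of $K_t$.
We set $z=\lfloor x\rfloor+\lfloor f'\rfloor$ on these variables, which respects $m_c$.
We round again whenever they are at $\ell_1$-distance at least $1$ from their values at the last rounding.

The $\ell_1$-distance between $z$ and $x$ on these variables is moderate.
So the movement of $z$ is at most a moderate multiple of the movement of $x$.
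The left side of \eqref{eq:lp} grows by $\Oh(\tau c)$.
Over all $c\leq\kappa^2$, this adds up to $\Oh(\tau\kappa^2/\eps)=\Oh(\eps)$.
Only sizes $p\leq\kappa^2$ are affected, and they have $S(p)\geq1$.

It remains to treat layers $1$ and $2$.
They lie in the first segment, as does layer $3$, and none of these three layers is discarded.
Let $m'$ be the number of machines in layers $1$ and $2$.

\proofsubparagraph{Many Fast Machines.}
The constraints \eqref{eq:lp} with $p>\kappa^3$ involve only layers $1$ to $3$.
Linearize them with one non-negative variable for each maximum, and add the constraints on the numbers $m_c$ in these layers.
All sizes involved are multiples of $\eps\kappa^4$.
After scaling, this system has $\Oh(\tau)$ rows apart from sign constraints, and its matrix has integer entries bounded by a polynomial in $1/\eps$.
Its subdeterminants and its number of columns are thus moderate.
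It has an integral solution, because $K_t$ does.
By proximity, it has one within $\ell_1$-distance $\Gamma$ of $x$ on these layers, where $\Gamma$ is moderate and depends only on $\eps$.

Suppose that $m'\geq2(\Gamma+1)/(\eps\kappa^2)$.
We use such a solution on layers $1$ to $3$ and round the later layers as above.
We recompute it when a job of size above $\kappa^3$ arrives, or when $x$ has moved by $\ell_1$-distance at least $1$ on layers $1$ to $3$.
There are at most $W/\kappa^3$ such arrivals, so the total movement is at most a moderate multiple of $W$.
For $p>\kappa^3$, constraint \eqref{eq:lp} holds exactly.
For $p\leq\kappa^3$, the additional error is at most $2(\Gamma+1)\leq\eps\kappa^2m'\leq\eps S(p)$.

\proofsubparagraph{Few Fast Machines.}
Otherwise, $m'$ is moderate.
To each configuration $C$ of layers $1$ and $2$, assign a vector $\psi(C)$ with $\Oh(\tau)$ coordinates.
It lists the multiplicities $C_q$, and it has the entries $1$ and $|C|/(\eps\kappa^4)$ in two coordinates reserved for the capacity $c(C)$.
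The coordinates reserved for other capacities are $0$.
All entries are non-negative integers bounded by a polynomial in $1/\eps$.
The constraints of $K_t$ depend on the variables of these two layers only through $\psi(x):=\sum_Cx_C\psi(C)$.

Let $\Psi$ be the set of non-negative integer combinations of the vectors $\psi(C)$, and let $R_t=\Psi\cap\psi(K_t)$.
These sets are nonempty and shrinking.
Since $m'$ is moderate, $\log|R_t|$ is bounded by a polynomial in $1/\eps$.
We choose some $w\in R_t$ and use an integral vector with image $w$ on layers $1$ and $2$.
On the other layers, we round the point that \cref{lem:steiner} provides for $K'_t=K_t\cap\psi^{-1}(w)$.
When $w$ leaves $R_t$, we restart with a new choice.
Each choice costs at most a moderate multiple of $W$, so it remains to get by with a moderate number of choices.

Take a sparse representation of each $w\in\Psi$ and reduce its coefficients modulo $2$.
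This gives $w=w_0+2w_1$ with $w_0,w_1\in\Psi$, where the entries of $w_0$ are bounded by a polynomial in $1/\eps$.
So there is a moderate number $h$ of possible vectors $w_0$.
If two points of $R_t$ have the same $w_0$, then their midpoint lies in $\Psi$, and by convexity in $R_t$.
There are at least $|R_t|^2/h$ such ordered pairs, counting pairs of equal points.
We choose a point $w\in R_t$ that is the midpoint of at least $|R_t|/h$ of them.
When $w$ leaves, at least one member of each of these pairs has left as well, again by convexity.
Each point lies in at most two of the pairs.
Hence $|R_t|$ has shrunk by a factor of $1-1/(2h)$ or better, and the number of choices is moderate.
\end{proof}

For each segment, the successive values of $W$ add up to at most four times the total size of its jobs.
\Cref{lem:loose,lem:round} therefore solve the packing problem with a moderate migration factor.
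After rescaling $\eps$, we obtain:

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1/2]$, there is a deterministic $(1+\eps)$-competitive algorithm for USM, not necessarily running in polynomial time, with amortized migration factor $2^{\Oh((1/\eps)\log^2(1/\eps))}$.
\end{theorem}

Solving the bounds of the two theorems for $\eps$ gives the trade-off.

\begin{corollary}
The infimum of the competitive ratios of deterministic algorithms for USM with amortized migration factor $\mu$ and unrestricted running time is $1+(\log\mu)^{-1\pm o(1)}$ as $\mu\to\infty$.
\end{corollary}

\section{Conclusion}

For deterministic algorithms on uniform machines, the amortized migration needed for the ratio $1+\eps$ is $2^{(1/\eps)^{1\pm o(1)}}$.
The $o(1)$ in our lower bound comes from the multiplication circuit and from the codes, and we do not know whether the bound can be raised to $2^{\Omega(1/\eps)}$.
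Our adversary inspects the current schedule, so the proof does not cover randomized algorithms against an oblivious adversary.
It also uses exponentially many distinct speeds and does not apply to identical machines.
Finally, the constants in both theorems are large.
They leave open the exact amount of migration needed for a fixed ratio such as $2$ or $8/3$.

\begin{thebibliography}{99}

\bibitem{Aspnes} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM}, 44(3), 1997.

\bibitem{BO} A.~Basu and T.~Oertel. Centerpoints: A link between optimization and convex geometry. \emph{SIAM J. Optim.}, 27(2), 2017.

\bibitem{Behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.

\bibitem{Benes} V.~E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

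\bibitem{Berman} P.~Berman, M.~Charikar, and M.~Karpinski. On-line load balancing for related machines. \emph{J. Algorithms}, 35(1), 2000.

\bibitem{Bubeck} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.

\bibitem{CJZ} L.~Chen, K.~Jansen, and G.~Zhang. On the optimality of approximation schemes for the classical scheduling problem. In \emph{SODA}, 2014.

\bibitem{ChenXiao} T.~Chen and J.~Xiao. Improved bounds for online makespan scheduling on related machines. arXiv:2611.38415, 2026.

\bibitem{Cook} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.}, 34, 1986.

\bibitem{Deppert} M.~A. Deppert, D.~Fischer, C.~Mathwieser, and J.~Verschae. An exponential lower bound on the migration factor for online makespan scheduling. arXiv:2612.11324, 2026.

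\bibitem{Doignon} J.-P. Doignon. Convexity in cristallographical lattices. \emph{J. Geom.}, 3, 1973.

\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34(5), 2006.

\bibitem{EL} L.~Epstein and A.~Levin. An efficient polynomial time approximation scheme for load balancing on uniformly related machines. \emph{Math. Program.}, 147, 2014.

\bibitem{Jansen} K.~Jansen. An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables. \emph{SIAM J. Discrete Math.}, 24(2), 2010.

\bibitem{Kortenkamp} U.~H. Kortenkamp, J.~Richter-Gebert, A.~Sarangarajan, and G.~M. Ziegler. Extremal properties of 0/1-polytopes. \emph{Discrete Comput. Geom.}, 17, 1997.

\bibitem{Maack} M.~Maack. Online load balancing on uniform machines with limited migration. arXiv:2209.00565, 2022.

\bibitem{SSS} P.~Sanders, N.~Sivadasan, and M.~Skutella. Online scheduling with bounded migration. \emph{Math. Oper. Res.}, 34(2), 2009.

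\bibitem{SchStr} A.~Sch\"onhage and V.~Strassen. Schnelle Multiplikation gro{\ss}er Zahlen. \emph{Computing}, 7, 1971.

\bibitem{SV} M.~Skutella and J.~Verschae. Robust polynomial-time approximation schemes for parallel machine scheduling with job arrivals and departures. \emph{Math. Oper. Res.}, 41(3), 2016.

\bibitem{Westbrook} J.~Westbrook. Load balancing for response time. \emph{J. Algorithms}, 35(1), 2000.

\end{thebibliography}
\end{document}
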